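# The Minimax Cost of Non-IID Data in Private Decentralized Convex Learning with a Secret Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A record is better protected when an eavesdropper cannot tell which agent holds it. Non-IID data erode this protection, because the label of a record points to its holder. We determine how much protection is left. In our model, $n$ records are secretly dealt to $N$ agents according to a public table of label counts, all messages are public, and the agents share no secret coins.

For every table, dimension $d$ and privacy level $\epsilon\le1$, one convex program gives the minimax risk of mean estimation and of convex Lipschitz learning, over all interactive protocols. It is tight up to universal constants under Rényi privacy of order two. Under $(\epsilon,\delta)$-privacy with $0<\delta\le(\epsilon/n)^2$, it is tight up to powers of $\log(1/\delta)$.

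In an explicit regime of small $\epsilon$ and large $d$, the squared error is of the order of a trusted curator's, multiplied by the fractional covering number of the labels by the agents. In a similar regime, nearly sorted tables admit the curator's rate, while every protocol that ignores labels has excess risk $\Omega(\sqrt N)$ times larger. Both comparisons are for Rényi privacy.

## I. Introduction

In decentralized learning, agents train a common model by exchanging gradients, and *Differential Privacy* (DP) limits what these messages reveal. Consider the mean of $n$ vectors in the unit ball of $\mathbb R^d$. Up to logarithms, privacy costs a trusted curator a squared error of $d/(n\epsilon)^2$. If the records are split evenly among $N$ agents who each protect their own share, the cost is $N$ times larger [2], [3].

The DPDL algorithm of Yuan, Xiao, Wang and Li [1] is designed for non-IID data. Its agents exchange noisy cross-gradients and calibrate them by cosine similarity. Its privacy theorem uses the *global* sampling rate $q=B/(N\min_iD_i)$, where $B$ is the batch size and $D_i$ is the size of agent $i$'s dataset. This rate treats a record as hidden in the pooled data. The most favourable way to read it is to suppose that the partition of the records is secret.

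Heterogeneity works against this reading. The experiments of [1] distribute the data unevenly among the agents, and a class that is concentrated at one agent gives away the location of its records. This raises a question: on a given non-IID partition, how accurate can *any* private protocol be?

In this paper, we answer the question for partitions described by a table of label counts. Our contributions, all for $\epsilon\le1$, are the following.

- **The rate for every table.** We define a convex program with value $\mathcal R$. Under Rényi privacy of order two, the minimax squared error for means is $\Theta(\mathcal R)$, and the minimax excess risk for convex Lipschitz losses is $\Theta(\sqrt{\mathcal R})$. The program also accounts for gradient dissimilarity and for coalitions of curious agents. The lower bound allows any number of rounds and also holds under $(\epsilon,\delta)$-DP with $\delta\le(\epsilon/n)^2$.
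- **A combinatorial price of heterogeneity.** For small $\epsilon$ and large $d$, in the range of Corollary 1, $\mathcal R=\Theta(\tau^*d/(n\epsilon)^2)$. Here $\tau^*$ is a fractional covering number, which depends only on which cells of the table are nonempty.
- **A limit on calibration.** If each agent holds at least half of some label, then protocols that ignore labels, DPDL among them, still pay the privacy cost of a known partition. On the tables of Corollary 2, weighting records by label reduces the excess risk by a factor of order $\sqrt N$.

Section II reviews earlier work and Section III gives the model. Section IV describes the algorithm, Section V states the main theorems, and Section VI evaluates them on particular tables. Section VII concludes. The proofs are in the appendices and use no result of [1].

## II. Related Literature

Optimal rates for private convex learning are known for a trusted curator [2] and for a known partition [3], [4]. Federated lower bounds based on the van Trees inequality appear in [5]. Fisher information is bounded for interactive local protocols in [6], and in terms of mutual information in [7]. We use these tools. The difference here is that no agent has a privacy budget of its own. Each label has a budget, which its holders share.

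Hiding the holder of a record is the idea behind amplification by shuffling [8], [9]. Lower bounds for one-round, single-message shuffling are proved in [10], [11], and for unbiased protocols in terms of a shuffle index in [12]. Gaussian mechanisms under shuffling or random allocation are analysed in [13]–[15], and our constraint (1) is a weighted form of the second-moment calculation found there. Privacy lower bounds for DP-SGD with a reused shuffle are given in [16]. These works treat all records symmetrically. To our knowledge, no minimax bound was known for a secret partition that depends on labels.

Fractional covering also appears in privacy on trust graphs [17], a different model in which the upper bound is fractional and the lower bound is an integral packing number. Reweighting for unequal privacy demands is studied in [18]. Our choice of a hard instance by duality follows Donoho's hardest-subfamily method [19].

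## III. System Model and Preliminary

### A. Learning on a Secret Partition

There are agents $\mathcal N=\{1,\dots,N\}$ and labels $y=1,\dots,K$. A public *table* of nonnegative integers gives agent $i$ exactly $n_{yi}$ *slots* of label $y$. Write
$$n_y=\sum_in_{yi}\ge1,\qquad D_i=\sum_yn_{yi},\qquad n=\sum_yn_y,\qquad p_{yi}=n_{yi}/n_y .$$
Sums over cells include only those with $n_{yi}>0$. The records of label $y$ are drawn independently from an unknown law $\mathcal Q_y$. They are placed in the slots of that label in a secret, uniformly random order.

Fix a dissimilarity bound $\kappa\in[0,1]$. We study two tasks, in which $\kappa=1$ imposes no restriction.

- **Mean estimation.** Records lie in the unit ball $\mathcal X\subset\mathbb R^d$, and the means of any two labels are within $2\kappa$. The *squared error* is $\mathbb E\|\hat x-\bar z\|^2$, where $\bar z=\sum_y\frac{n_y}n\mathbb E_{\mathcal Q_y}z$.
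- **Convex learning.** The loss $F(\cdot;z)$ is convex and differentiable on $\mathcal X$, with $\|\nabla F\|\le1$. The functions $F_y=\mathbb E_{\mathcal Q_y}F(\cdot;z)$ satisfy $\|\nabla F_y-\nabla F_{y'}\|\le2\kappa$. The *excess risk* is $\mathbb E\mathcal F(\hat x)-\min_{\mathcal X}\mathcal F$, where $\mathcal F=\sum_y\frac{n_y}nF_y$ and $\hat x\in\mathcal X$.

When the $D_i$ are equal, $\mathcal F$ is the average of the local objectives, as in [1].

### B. Protocols and Differential Privacy

A *protocol* has finitely many steps. At each step one agent, determined by the earlier messages, publishes a message computed from its own slots, its private coins and the earlier messages. The output is a function of the transcript $\Pi$. This covers every communication graph whose links are all overheard.

Curious agents may join the eavesdropper. Let $\mathcal H$ be the family of possible sets of non-colluding agents, and assume $\mathcal N\in\mathcal H$. An eavesdropper acting alone corresponds to $\mathcal H=\{\mathcal N\}$.

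For a filling $\mathcal D$ of the slots, define $\mathsf M_H(\mathcal D)$ as follows. Independently for each label, uniformly permute the records held by $H$. Then run the protocol and return $\Pi$.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-DP* if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is *$\epsilon$-Rényi private* if $\ln\mathbb E_{P'}(dP/dP')^2\le\epsilon^2$. In both cases $P,P'$ range over the laws of $\mathsf M_H(\mathcal D),\mathsf M_H(\mathcal D')$, for all $H\in\mathcal H$ and all $\mathcal D,\mathcal D'$ that differ in one slot of $H$.

The second notion is $(2,\epsilon^2)$-Rényi DP [20], or $\alpha_M(1)\le\epsilon^2$ in the notation of [1]. The table itself is not protected. Throughout, $0<\epsilon\le1$. We put $n_y^H=\sum_{i\in H}n_{yi}$, and $p^H_{yi}=n_{yi}/n^H_y$ for $i\in H$.

## IV. A Label-Weighted Decentralized Algorithm

### A. Choosing Weights and Noise

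Agent $i$ gives weight $u_{yi}\ge0$ to its records of label $y$ and uses a noise variance proportional to $v_i\ge0$. Call $(u,v)$ *feasible* if
$$\sum_{i\in H}(p^H_{yi})^2\big(e^{u_{yi}^2/v_i}-1\big)\le\epsilon^2\qquad\text{for all }y\text{ and all }H\in\mathcal H, \tag{1}$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. Let $\Delta_y=n_y-\sum_in_{yi}u_{yi}$ be the weight missing from label $y$, and set
$$\operatorname{bias}(u)=(1-\kappa)\Big(\sum_y\Delta_y\Big)_++\kappa\sum_y(\Delta_y)_+ .$$
The program is
$$\mathcal R=\frac1{n^2}\min_{(u,v)\text{ feasible}}\Big\{\operatorname{bias}(u)^2+\sum_{y,i}n_{yi}u_{yi}^2+d\sum_iv_i\Big\}. \tag{2}$$
Its three terms measure bias, sampling error and privacy noise. The feasible set is closed and convex, and the objective is convex and coercive, so a minimizer exists. The objective is positive and equals $n^2$ at $(0,0)$. Hence $0<\mathcal R\le1$.

### B. Gradient Sharing and Update

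**Algorithm 1** (at agent $i$).

*Input:* a minimizer $(u,v)$ of (2) and a noise multiplier $\sigma$. Set $T=\lceil\mathcal R^{-2}\rceil$, $\eta=1/(\sigma T\sqrt{\mathcal R})$ and $x_0=0$.

1. Once, and in secret, mark each local slot *active* independently with probability $1/2$.
2. For $t=1,\dots,T$, publish
$$g_t^i=\sum_{\text{active slots }r}u_{y(r)i}\nabla F(x_{t-1};z_r)+\mathsf N(0,\sigma^2Tv_i\mathbf I),$$
and set $x_t=\operatorname{Proj}_{\mathcal X}\big(x_{t-1}-\frac{2\eta}n\sum_jg_t^j\big)$.
3. Output $\hat x=\frac1T\sum_{t=1}^Tx_{t-1}$.

For mean estimation, take $T=1$, use $z_r$ in place of the gradient, and output $\frac2n\sum_jg^j_1$. On a connected graph, the messages can be relayed at no cost in privacy. Step 1 keeps the location of a record uncertain even for an adversary who knows where all the other active records are.

## V. Theoretical Analysis

### A. Privacy and Accuracy

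**Theorem 1.** *Algorithm 1 is $\epsilon$-Rényi private when $\sigma=4$. For $0<\delta\le1/2$ and $\ell=\log_2(2/\delta)$, it is $(\epsilon,\delta)$-DP when $\sigma=32\ell^{3/2}$. If every nonzero $n_y^H$ is at least $8\ell$, then $\sigma=16\sqrt\ell$ suffices.*

**Theorem 2.** *For $\sigma\ge4$, Algorithm 1 has squared error at most $4\sigma^2\mathcal R$ and excess risk at most $5\sigma\sqrt{\mathcal R}$.*

Both theorems are proved in Appendix A.

### B. A Matching Lower Bound

**Theorem 3.** *Fix any table and any $d$, $\kappa$ and $\mathcal H$. Consider a protocol that is $\epsilon$-Rényi private, or $(\epsilon,\delta)$-DP with $\delta\le(\epsilon/n)^2$. Its worst-case squared error is at least $\mathcal R/400$, and its worst-case excess risk is at least $\sqrt{\mathcal R}/800$.*

Thus, under Rényi privacy, no use of cross-gradients, momentum or calibration improves on Algorithm 1 by more than a constant factor in the worst case.

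The theorem also bounds the criterion used in [1]. The loss $\frac12\|x-z\|^2$ satisfies the smoothness and variance assumptions made there, and for it $\|\nabla\mathcal F(\hat x)\|^2=\|\hat x-\bar z\|^2$. So $\mathbb E\|\nabla\mathcal F(\hat x)\|^2\ge\mathcal R/400$ on some instance, however many rounds are used. The proof is in Appendix B.

### C. Protocols That Ignore Labels

Call a protocol *label-blind* if each agent's behaviour depends on its slots only through the multiset of records in them. DPDL is label-blind for every noise level and calibration rule, since it samples batches uniformly and uses only their gradients.

**Theorem 4.** *Suppose that each agent holds at least half of the records of some label. Let*
$$\mathcal R_0=\min\Big\{1,\frac{d}{\epsilon^2\sum_iD_i^2}\Big\}.$$
*Every label-blind protocol that is private as in Theorem 3 has worst-case squared error at least $\mathcal R_0/800$ and worst-case excess risk at least $\sqrt{\mathcal R_0}/1600$.*

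For equal $D_i$, this is $\mathcal R_0=\min\{1,dN/(n\epsilon)^2\}$, the privacy cost of a known partition. The proof is in Appendix C.

## VI. Examples

We now evaluate $\mathcal R$. The symbol $\asymp$ hides universal constants. The corollaries are proved in Appendix D.

### A. Small Privacy Budgets

Let $n_{\min}=\min_yn_y$, and let $p_{\min}$ be the smallest nonzero $p_{yi}$. The *fractional covering number* of the table is
$$\tau^*=\min\Big\{\sum_i\omega_i:\ \omega\ge0,\ \sum_{i:\,n_{yi}>0}\omega_i\ge1\text{ for every }y\Big\}\in[1,N].$$

**Corollary 1.** *Let $\mathcal H=\{\mathcal N\}$, $\epsilon\le p_{\min}$ and $n\epsilon\le d\le\tau^*(\kappa\epsilon n_{\min})^2$. Then*
$$\frac{\tau^*d}{4(n\epsilon)^2}\le\mathcal R\le\frac{3\tau^*d}{(n\epsilon)^2}.$$

The fractional and integral covering numbers can be far apart. Suppose that $N$ is even and each set of $N/2$ agents shares a label. Then $\tau^*=2$, although $N/2+1$ agents are needed to cover all labels.

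The lower bound in Corollary 1 survives a short shared secret (Appendix C).

**Theorem 5.** *Let $\mathcal H=\{\mathcal N\}$ and $d\le\tau^*(\kappa\epsilon n_{\min})^2$. Let the protocol be selected by a secret $W$ that is independent of the data and the partition and has entropy at most $n_{\min}\epsilon^2$ nats. If the transcript is $\epsilon$-Rényi private after averaging over $W$, then the worst-case squared error is at least $\tau^*d/(48n^2\epsilon^2)$.*

For example, the agents might publish under secretly permuted names, to hide which column of the table is speaking. This does not remove the factor $\tau^*$ when $\ln N!\le n_{\min}\epsilon^2$.

### B. Nearly Sorted Data

Let $K=N\ge2$, and give every label $n/N$ records. Agent $y$ holds a fraction $1-\gamma$ of label $y$, and the rest is spread evenly over the other agents. We assume the counts are integers.

**Corollary 2.** *For $\mathcal H=\{\mathcal N\}$, $0<\gamma\le1/2$ and every $\kappa$,*
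$$\mathcal R\asymp\min\Big\{1,\ \ \frac1n+\frac{dN}{(n\epsilon)^2},\ \ \frac1{\gamma n}+\frac{dN}{n^2\gamma^2\ln(1+N\epsilon^2/\gamma^2)}\Big\}.$$
*If also $\gamma\ge\epsilon\sqrt N$ and $n\epsilon\le d\le(n\epsilon)^2/N$, then $\mathcal R\asymp d/(n\epsilon)^2$, while $\mathcal R_0=Nd/(n\epsilon)^2$.*

In the last range, a small amount of mixing restores the curator's rate. Up to a constant factor, the program is solved by having each agent discard its majority label. By Theorem 4, every label-blind protocol has excess risk $\Omega(\sqrt N)$ times larger under Rényi privacy.

### C. Constant Privacy Budgets

**Corollary 3.** *Suppose that all $D_i$ are equal and each label has at most $s$ holders. For every $\kappa$ and $\mathcal H$,*
$$\mathcal R\ge\min\Big\{\frac14,\ \frac{dN}{8n^2\ln(1+\epsilon\sqrt s)}\Big\}.$$

At constant $\epsilon$, secrecy therefore saves at most a logarithmic factor on such tables. The large gains above require small $\epsilon$.

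## VII. Conclusion

For a secret partition with a public table, program (2) determines the accuracy of private mean estimation and convex learning. Attaining that accuracy can require weighting records by label, which calibration of gradients cannot replace.

We have not determined the exact dependence on $\delta$, the number of rounds needed, or the optimal rate for non-convex losses. The lower bounds are information-theoretic. They do not apply to agents with private channels or long shared keys, or against a computationally bounded eavesdropper.

## Appendix A. Proofs of Theorems 1 and 2

### Proof of Theorem 1

Fix $H$ and two fillings that differ in one record, the *target*, of label $y$. Put $m=n_y^H$. The marks are i.i.d. and independent of the permutation, so we may attach them to records instead of slots.

**Conditioning.** Condition on the marks of all non-target records and the positions of the active ones. This information has the same law under both fillings.

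Among the label-$y$ slots of $H$, a number $f\sim1+\mathrm{Bin}(m-1,\frac12)$ remain unaccounted for, and the target's position is uniform among them. So the target is inactive with probability $\frac12$. It is active at agent $i\in H$ with probability
$$q_i\le\frac{n_{yi}}{2f}=\Gamma p^H_{yi},\qquad\Gamma=\frac m{2f}.$$

**The likelihood ratio.** Append a coordinate to every per-record vector to make its norm exactly one, and add noise to this coordinate too. The true transcript is a function of the padded one, so it suffices to analyse the latter.

Let $Q_0$ be its conditional law when the target is inactive. This law is the same for both fillings. If the target is active at $i$, the density with respect to $Q_0$ is
$$\exp\Big(\frac{\mu_i}{\sigma}Z_i-\frac{\mu_i^2}{2\sigma^2}\Big),\qquad\mu_i=\frac{u_{yi}}{\sqrt{v_i}},\qquad Z_i=\frac1{\sqrt T}\sum_t\langle a_t,Z_t^i\rangle.$$
Here $a_t$ is the target's padded vector in round $t$, and $Z_t^i$ is agent $i$'s standardized noise under $Q_0$. An agent with $v_i=0$ has zero weights and density one. Each $a_t$ is a unit vector determined by earlier rounds, so the $Z_i$ are independent standard Gaussians under $Q_0$.

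Let $\Lambda$ be the density of the conditional transcript law with respect to $Q_0$. Then $\Lambda\ge\frac12$ and
$$\Lambda-1=U_{1/\sigma}\psi,\qquad\psi=\sum_iq_i\big(e^{\mu_iZ_i-\mu_i^2/2}-1\big),$$
where $U_c$ is the Ornstein–Uhlenbeck operator with correlation $c$. By (1),
$$\|\psi\|_2^2=\sum_iq_i^2(e^{\mu_i^2}-1)\le\Gamma^2\epsilon^2.$$

Hypercontractivity [21] states that $\|U_{1/\sqrt{\lambda-1}}\,\phi\|_\lambda\le\|\phi\|_2$ for $\lambda\ge2$. Also $\|U_c\psi\|_2\le c\|\psi\|_2$ for $0\le c\le1$, because $\psi$ has mean zero. Therefore
$$\|\Lambda-1\|_\lambda\le\sqrt{\lambda-1}\,\Gamma\epsilon/\sigma\qquad(2\le\lambda\le1+\sigma^2). \tag{3}$$
The same bounds hold for the density $\Lambda'$ of the other filling.

**Rényi privacy.** By (3), the conditional $\chi^2$-divergence is
$$\mathbb E_{Q_0}\frac{(\Lambda-\Lambda')^2}{\Lambda'}\le\frac{8\Gamma^2\epsilon^2}{\sigma^2}.$$
The binomial formula gives $\mathbb E\frac1{f(f+1)}\le\frac4{m(m+1)}$. Since $f^{-2}\le\frac2{f(f+1)}$, we get $\mathbb E\Gamma^2\le2$. By joint convexity, the unconditional $\chi^2$-divergence is at most $\epsilon^2$ when $\sigma=4$. Finally, $\ln(1+\epsilon^2)\le\epsilon^2$.

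**Approximate DP.** Since $\Lambda'\ge\frac12$, inequality (3) with $\lambda=\ell$ gives
$$\mathbb E_{Q_0}(\Lambda-e^\epsilon\Lambda')_+\le\mathbb E_{Q_0}\Big(\Lambda-\Lambda'-\frac\epsilon2\Big)_+\le\frac\epsilon2\Big(\frac{4\sqrt\ell\,\Gamma}\sigma\Big)^\ell .$$
This is at most $\delta/2$ whenever $\sigma\ge8\sqrt\ell\,\Gamma$. If $m\ge8\ell$, Hoeffding's inequality gives $\Pr[\Gamma>2]\le e^{-m/8}\le\delta/2$. If $m<8\ell$, then always $\Gamma<4\ell$. Averaging over the conditioning proves both claims. ∎

### Proof of Theorem 2

**Bias.** A minimizer of (2) has $\sum_y\Delta_y\ge0$. Otherwise, slightly shrink the weights of a label with $\Delta_y<0$. This preserves feasibility and the bias, and decreases the second term.

Thus $A_+=\sum_y(\Delta_y)_+$ is at least $A_-=\sum_y(-\Delta_y)_+$, and $\operatorname{bias}(u)=A_+-A_-+\kappa A_-$. Take vectors $g_y$ of norm at most one and pairwise distance at most $2\kappa$. Matching the negative mass with an equal positive mass gives
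$$\Big\|\sum_y\Delta_yg_y\Big\|\le A_+-A_-+2\kappa A_-\le2\operatorname{bias}(u). \tag{4}$$

**Mean estimation.** By (4) and independence, the squared error is at most
$$\frac1{n^2}\Big(4\operatorname{bias}(u)^2+2\sum_{y,i}n_{yi}u_{yi}^2+4\sigma^2d\sum_iv_i\Big)\le4\sigma^2\mathcal R.$$

**Convex learning.** For a slot $r$ in cell $(y,i)$, let $c_r=2u_{yi}/n$ and
$$\varphi_r(x)=c_r\mathbf 1\{r\text{ active}\}\big(F(x;z_r)-F(0;z_r)\big).$$
These functions are independent, convex and $c_r$-Lipschitz, with $\sum_rc_r\le2$ and $\sum_rc_r^2\le4\mathcal R$.

The algorithm is projected gradient descent on $\hat F=\sum_r\varphi_r$, with centered noise of second moment at most $4\sigma^2T\mathcal R$ per step. Let $x^*$ minimize $\mathcal F$. Telescoping $\|x_t-x^*\|^2$ gives
$$\mathbb E[\hat F(\hat x)-\hat F(x^*)]\le\frac1{2\eta T}+2\eta+2\eta\sigma^2T\mathcal R. \tag{5}$$

Next we use the stability argument of [22]. Replace $\varphi_r$ by an independent copy, keep the noise, and call the new output $\hat x^{(r)}$. By monotonicity of gradients, the distance $e_t$ between the two runs satisfies
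$$e_t^2\le e_{t-1}^2+4\eta c_re_{t-1}+16\eta^2.$$
Induction gives $e_t\le2\eta c_rt+4\eta\sqrt t$. With $\bar F=\mathbb E\hat F$, it follows that
$$\mathbb E[\bar F(\hat x)-\hat F(\hat x)]=\sum_r\mathbb E[\varphi_r(\hat x^{(r)})-\varphi_r(\hat x)]\le8\eta T\mathcal R+8\eta\sqrt T. \tag{6}$$

By (4), $\mathcal F-\bar F$ is $2\sqrt{\mathcal R}$-Lipschitz, so it varies by at most $4\sqrt{\mathcal R}$ on $\mathcal X$. Add this to (5) and (6), and substitute $\eta$ and $T$. The excess risk is at most $(\frac52\sigma+18/\sigma+4)\sqrt{\mathcal R}\le5\sigma\sqrt{\mathcal R}$. ∎

## Appendix B. Proof of Theorem 3

Lemma 1 reduces the theorem to a bound on Fisher information, and Lemma 2 splits this information among the agents. Lemmas 3 and 4 show that every private protocol obeys a version of (1). We then turn a protocol with too much information into a feasible point that contradicts the dual of (2). Under Rényi privacy, set $\delta=0$ below.

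**The hard instances.** Let
$$\mathcal B=\{c\mathbf 1+b':\ 0\le c\le1-\kappa,\ b'\in[0,\kappa]^K\}\subseteq[0,1]^K.$$
Fix $b\in\mathcal B$ with $\beta=\frac1n\sum_yb_yn_y>0$. For $\theta\in[-\frac12,\frac12]^d$, a record of label $y$ is $z=\xi/\sqrt d$, where $\xi\in\{\pm1\}^d$ has independent coordinates and mean $b_y\theta$. The label means are within $\kappa$ of each other, and $\bar z=\beta\theta/\sqrt d$.

The score of this record is $b_ys_y(\xi)$, where
$$s_y(\xi)_k=\frac{\xi_k-b_y\theta_k}{1-b_y^2\theta_k^2}.$$
The coordinates of $s_y$ are independent and centered. Each has absolute value at most $2$, variance at most $\frac43$ and range of length at most $\frac83$. Hoeffding's lemma gives $\mathbb Ee^{\langle a,s_y\rangle}\le e^{\|a\|^2}$. By the variational formula for relative entropy, every probability density $g$ with respect to $\mathcal Q_y$ satisfies
$$\|\mathbb E_\xi[g\,s_y]\|^2\le4\,\mathbb E_\xi[g\ln g]\le4\ln\mathbb E_\xi g^2. \tag{7}$$

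Let $J(\theta)$ be the trace of the Fisher information of $\Pi$.

**Lemma 1.** *Let $0<R\le\beta^2$. Suppose that every protocol in some class has $J(\theta)\le Ad\beta^2/R$ for all $\theta$. Then each has worst-case squared error at least $R/(A+40)$ and worst-case excess risk at least $\sqrt R/(2A+80)$.*

*Proof.* Put $t=\sqrt R/(2\beta)\le\frac12$. Give the coordinates of $\theta$ independent priors with density $t^{-1}\cos^2(\pi\theta_k/2t)$ on $[-t,t]$. The transcript law is a finite mixture with positive weights that are polynomial in $\theta$, so the van Trees inequality [23] applies. It states that every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\sup_\theta J(\theta)+d\pi^2/t^2}.$$
Multiplying by $\beta^2/d$ bounds the squared error for $\bar z$ below by $R/(A+4\pi^2)$.

For learning, take the admissible loss $F(x;z)=\frac{\sqrt R}8\|x\|^2-\frac12\langle x,z\rangle$. Under the prior, $\|\bar z\|\le\sqrt R/2$, so the unconstrained minimizer of $\mathcal F$ lies in $\mathcal X$. The excess loss of $x$ is then $\|\frac{\sqrt R}2x-\bar z\|^2/(2\sqrt R)$, and the first bound applies. ∎

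Now fix $\theta$. Let $\mathcal D_i$ be the contents of agent $i$'s slots, and let $Q$ be the law of $\Pi$. The slots are independent, and permuting them within a label does not change their joint law.

**Lemma 2.** *Suppose that changing the law of $\mathcal D_i$ alone gives the transcript density $L_i$ with respect to $Q$. Suppose that changing the law of $\mathcal D_j$ alone, for $j\ne i$, gives $L_j$. Then making both changes independently gives $L_iL_j$. Moreover, for centered functions $\phi(\mathcal D_i)$ and $\phi'(\mathcal D_j)$, the variables $\mathbb E[\phi\mid\Pi]$ and $\mathbb E[\phi'\mid\Pi]$ are orthogonal.*

*Proof.* This is the standard rectangle property of protocols. Given the inputs and the history, the law of a message depends only on the speaker's input and the history. That input takes finitely many values, so these laws are dominated by their average. Multiplying the resulting densities shows that the transcript has a density of the form $\prod_ik_i(\Pi,\mathcal D_i)$. This gives the first claim. All densities with respect to $Q$ exist and are bounded, since every input has positive probability.

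Let $L_i(\mathcal D_i)$ be the density obtained by fixing $\mathcal D_i$. By the first claim, $\mathbb E_Q[L_i(\mathcal D_i)L_j(\mathcal D_j)]=1$. By Bayes' rule, $\mathbb E[\phi\mid\Pi]=\mathbb E_{\mathcal D_i}[\phi L_i(\mathcal D_i)]$. So the inner product in question is $\mathbb E\phi\cdot\mathbb E\phi'=0$. ∎

Let $S_{yi}$ be the average of $s_y$ over the slots of cell $(y,i)$, and put
$$M_i=\sum_yb_yn_{yi}\,\mathbb E[S_{yi}\mid\Pi],\qquad J_i=\mathbb E\|M_i\|^2.$$
The score of $\Pi$ is $\sum_iM_i$. By Lemma 2, $J=\sum_iJ_i$.

Let $L_{yi}(\xi)$ be the transcript density when a uniformly random slot of cell $(y,i)$ is overwritten by $\xi$. For $\xi\sim\mathcal Q_y$, Bayes' rule gives
$$\mathbb E_\xi L_{yi}(\xi)=1,\qquad\mathbb E[S_{yi}\mid\Pi]=\mathbb E_\xi[s_y(\xi)L_{yi}(\xi)]. \tag{8}$$

**Lemma 3.** *For each $y$ and $\xi$ there is a set of transcripts $E=E_y(\xi)$ such that, writing $L_i=L_{yi}(\xi)$,*
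$$\sum_ip_{yi}\,\mathbb E_Q[(L_i+1)\mathbf 1_{E^c}]\le3\delta, \tag{9}$$
$$\sum_{i\in H}(p_{yi}^H)^2\,\mathbb E_Q[(L_i-1)^2\mathbf 1_E]\le20\epsilon^2\qquad\text{for all }H\in\mathcal H. \tag{10}$$

*Proof.* Consider $H$ with $n_y^H>0$. Let $P_1^H$ and $P_2^H$ be the laws of $\mathsf M_H$ when one and two label-$y$ records of $H$, respectively, are replaced by $\xi$ before the permutation. The second law is needed only when $H$ contains two holders of $y$.

The density of $P_1^H$ is $L^H=\sum_{i\in H}p^H_{yi}L_i$. By Lemma 2, the density of $P_2^H$ is at least $\sum_{i\ne j}p^H_{yi}p^H_{yj}L_iL_j$. The same lemma gives
$$\mathbb E_Q[(L_i-1)(L_j-1)]=0\qquad(i\ne j). \tag{11}$$
The pairs $(Q,P_1^H)$ and $(P_1^H,P_2^H)$ are mixtures of pairs from Definition 1. So they satisfy its inequalities in both directions.

Under Rényi privacy, let $E$ contain all transcripts. By (11), the left side of (10) equals $\mathbb E_Q(L^H-1)^2\le e^{\epsilon^2}-1\le2\epsilon^2$.

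Under $(\epsilon,\delta)$-DP, let $E=\{L^{\mathcal N}\le2e^\epsilon\}$. Then
$$2e^\epsilon Q(E^c)\le P_1^{\mathcal N}(E^c)\le e^\epsilon Q(E^c)+\delta,$$
so $Q(E^c)\le e^{-\epsilon}\delta$. For every $H$, privacy now gives $P_1^H(E^c)\le2\delta$ and $P_2^H(E^c)\le7\delta$. In particular, (9) holds.

On $E$ we have $L^H\le nL^{\mathcal N}\le6n$, and hence
$$(L^H-1)^2\le(e^\epsilon-1)^2+7n(L^H-e^\epsilon)_++2(e^{-\epsilon}-L^H)_+ .$$
By privacy, both positive parts have expectation at most $\delta$. Thus $\mathbb E_Q[(L^H-1)^2\mathbf 1_E]\le3\epsilon^2+9n\delta$.

Expand this square. By (11), its cross terms on $E$ are the negatives of its cross terms on $E^c$. Since $(L_i-1)(L_j-1)\le L_iL_j+1$, the latter sum to at most $P_2^H(E^c)+Q(E^c)\le8\delta$. The diagonal terms therefore sum to at most $3\epsilon^2+17n\delta\le20\epsilon^2$. ∎

**Lemma 4.** *We can write $\mathbb E[S_{yi}\mid\Pi]=G_{yi}+G'_{yi}$ so that $h_{yi}=\mathbb E\|G_{yi}\|^2$ satisfies*
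$$\sum_{i\in H}(p^H_{yi})^2\big(e^{h_{yi}/80}-1\big)\le\epsilon^2\qquad\text{for all }y\text{ and }H\in\mathcal H. \tag{12}$$
*The remainder satisfies $\|G'_{yi}\|\le2\sqrt d\,w_{yi}$, where $0\le w_{yi}\le2$ and $\sum_ip_{yi}\mathbb Ew_{yi}\le3\delta$.*

*Proof.* Put $\tilde L(\xi)=1+(L_{yi}(\xi)-1)\mathbf 1_{E_y(\xi)}\ge0$. Define
$$G_{yi}=\mathbb E_\xi[s_y\tilde L],\qquad G'_{yi}=\mathbb E_\xi[s_y(L_{yi}-\tilde L)],\qquad w_{yi}=\mathbb E_\xi[(L_{yi}+1)\mathbf 1_{E_y(\xi)^c}].$$
The decomposition and the claims on the remainder follow from (8), (9) and $\|s_y\|\le2\sqrt d$.

For a fixed transcript, let $a=\mathbb E_\xi\tilde L\le2$ and $X=\mathbb E_\xi(\tilde L-1)^2$. If $a>0$, apply (7) to $\tilde L/a$. Since $x\ln(1+X/x)$ increases with $x$,
$$\|G_{yi}\|^2\le4a^2\ln(1+X/a^2)\le16\ln(1+X/4).$$
The final bound is trivial if $a=0$.

Jensen's inequality gives $e^{h_{yi}/16}-1\le\mathbb EX/4$. By convexity, $e^{h_{yi}/80}-1\le\mathbb EX/20$. Averaging (10) over $\xi$ proves (12). ∎

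### Proof of Theorem 3

**Choosing the instance.** We have $\operatorname{bias}(u)=\max_{b\in\mathcal B}\sum_yb_y\Delta_y$. So the objective of (2) is the maximum over $b\in\mathcal B$ of
$$\Phi_b(u,v)=\Big(\sum_yb_y\Delta_y\Big)_+^2+\sum_{y,i}n_{yi}u_{yi}^2+d\sum_iv_i .$$
This function is continuous, convex in $(u,v)$ and quasi-concave in $b$. Both domains are convex and $\mathcal B$ is compact. Under these conditions, Sion's theorem [24] allows the minimum and maximum to be exchanged. It yields $b\in\mathcal B$ such that
$$\Phi_b(u,v)\ge n^2\mathcal R\qquad\text{for every feasible }(u,v). \tag{13}$$

We use this $b$. Taking $(u,v)=(0,0)$ shows that $\beta^2\ge\mathcal R$. By Lemma 1, it suffices to prove $J\le326\,d\beta^2/\mathcal R$. This is immediate if $J<96d$, so assume $J\ge96d$.

**Reading weights off the protocol.** Put
$$c_{yi}=\mathbb E\langle S_{yi},M_i\rangle,\qquad\hat c_{yi}=\min\big\{(c_{yi})_+,\sqrt{h_{yi}J_i}\big\}.$$
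We need a lower and an upper bound on these numbers.

First, $\sum_{y,i}b_yn_{yi}c_{yi}=J$. By Lemma 4 and Cauchy–Schwarz,
$$\hat c_{yi}\ge c_{yi}-2\sqrt d\,\mathbb E[w_{yi}\|M_i\|].$$
Let $\bar w=\sum_{y,i}n_{yi}w_{yi}$. Then $\bar w\le2n$ and $\mathbb E\bar w\le3n\delta$, so $\mathbb E\bar w^2\le6n^2\delta\le6$. Hence
$$\sum_{y,i}b_yn_{yi}\hat c_{yi}\ge J-2\sqrt d\,\mathbb E\big[\bar w\max_i\|M_i\|\big]\ge J-\sqrt{24dJ}\ge\frac J2. \tag{14}$$

Second, fix an agent $i$ and a coordinate $k$. As $y$ varies, the variables $S_{yi,k}$ are independent and centered, with variances at most $4/(3n_{yi})$. Bessel's inequality gives
$$\sum_yn_{yi}\big(\mathbb E[S_{yi,k}M_{i,k}]\big)^2\le\tfrac43\,\mathbb EM_{i,k}^2.$$
Applying Cauchy–Schwarz over $k$ and summing over $i$,
$$\sum_{y,i}n_{yi}\hat c_{yi}^2\le\sum_{y,i}n_{yi}c_{yi}^2\le\tfrac43dJ. \tag{15}$$

**Conclusion.** Set $\alpha=2n\beta/J$, $u_{yi}=\alpha\hat c_{yi}$ and $v_i=80\alpha^2J_i$. Then $u_{yi}^2/v_i\le h_{yi}/80$, so $(u,v)$ is feasible by (12). By (14), $\sum_yb_y\Delta_y\le n\beta-\alpha J/2=0$. Now (13) and (15) give
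$$n^2\mathcal R\le\big(\tfrac43+80\big)\alpha^2dJ\le\frac{326\,dn^2\beta^2}J,$$
which is the required bound. ∎

## Appendix C. Proofs of Theorems 4 and 5

### Proof of Theorem 4

Take $b=\mathbf 1$, so that $\beta=1$ and all slots have the same law. Under a label-blind protocol, the slots of agent $i$ remain exchangeable given $\Pi$. Hence $M_i=D_i(G_{yi}+G'_{yi})$ for any label $y$ that it holds.

Choose $y$ with $p_{yi}\ge\frac12$. Lemma 4 with $H=\mathcal N$ gives $h_{yi}\le320\epsilon^2$ and $\mathbb E\|G'_{yi}\|^2\le8d\,\mathbb Ew_{yi}\le48d\delta$. Since $\delta\sum_iD_i^2\le1$,
$$J\le\sum_iD_i^2(640\epsilon^2+96d\delta)\le736\,d/\mathcal R_0.$$
Apply Lemma 1 with $R=\mathcal R_0$. ∎

### Proof of Theorem 5

By linear programming duality, there are $\rho_y\in[0,1]$ such that
$$\sum_y\rho_y=\tau^*,\qquad\sum_{y:\,n_{yi}>0}\rho_y\le1\quad\text{for every }i. \tag{16}$$
Take $b_y=\kappa\rho_yn_{\min}/n_y\in[0,\kappa]$, so that $\beta=\kappa\tau^*n_{\min}/n$. Reveal $W$ to the estimator, and let $J$ refer to $(\Pi,W)$. Lemma 2 applies conditionally on $W$.

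Let $\xi_{y,1},\dots,\xi_{y,n_y}$ be the records of label $y$ before the permutation. They are independent, and they are exchangeable given $(\Pi,W)$. Relative entropy is at most the Rényi divergence of order two. So, given the others, each record has mutual information at most $\epsilon^2$ with $\Pi$. The chain rule and the entropy bound on $W$ give
$$n_y\,I(\xi_{y,1};\Pi,W)\le I(\xi_{y,1},\dots,\xi_{y,n_y};\Pi)+n_{\min}\epsilon^2\le2n_y\epsilon^2 .$$

Write $V_{yi}=\mathbb E[S_{yi}\mid\Pi,W]$. By exchangeability, $\sum_ip_{yi}V_{yi}=\mathbb E[s_y(\xi_{y,1})\mid\Pi,W]$. Orthogonality and (7) then give $\sum_ip_{yi}^2\mathbb E\|V_{yi}\|^2\le8\epsilon^2$.

Since $M_i=\kappa n_{\min}\sum_y\rho_yp_{yi}V_{yi}$, Cauchy–Schwarz and (16) yield
$$J\le(\kappa n_{\min})^2\sum_{y,i}\rho_yp_{yi}^2\,\mathbb E\|V_{yi}\|^2\le8\tau^*(\kappa n_{\min}\epsilon)^2.$$
Apply Lemma 1 with $A=8$ and $R=\tau^*d/(n\epsilon)^2$. The hypothesis on $d$ says exactly that $R\le\beta^2$. ∎

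## Appendix D. Proofs of the Corollaries

### Proof of Corollary 1

For the upper bound, let $\omega$ be an optimal fractional cover and put $t_y=\sum_{i:\,n_{yi}>0}\omega_i\ge1$. Take
$$v_i=\frac{2\omega_i}{\epsilon^2},\qquad u_{yi}=\frac{\omega_i}{p_{yi}t_y}.$$
Every $\Delta_y$ vanishes, and $u_{yi}^2/v_i=\epsilon^2\omega_i/(2p_{yi}^2t_y^2)\le\frac12$. Since $e^x-1\le2x$ on $[0,\frac12]$, the left side of (1) is at most $\epsilon^2/t_y\le\epsilon^2$. The sampling term is at most $n/p_{\min}\le n/\epsilon\le d/\epsilon^2$. The noise term is $2\tau^*d/\epsilon^2$.

For the lower bound, let $(u,v)$ be feasible. From (1), $e^x-1\ge x$ and Cauchy–Schwarz,
$$\sum_ip_{yi}u_{yi}\le\epsilon\Big(\sum_{i:\,n_{yi}>0}v_i\Big)^{1/2}.$$
With $\rho$ from (16), a second use of Cauchy–Schwarz gives
$$\operatorname{bias}(u)\ge\kappa n_{\min}\sum_y\rho_y\frac{\Delta_y}{n_y}\ge\kappa n_{\min}\Big(\tau^*-\epsilon\big(\tau^*\textstyle\sum_iv_i\big)^{1/2}\Big).$$
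So either $\sum_iv_i\ge\tau^*/(4\epsilon^2)$, or $\operatorname{bias}(u)^2\ge(\kappa n_{\min}\tau^*)^2/4\ge\tau^*d/(4\epsilon^2)$. ∎

### Proof of Corollary 2

By convexity and symmetry, we may take $u_{ii}=a$, $u_{yi}=a'$ for $y\ne i$, and $v_i=v$. The objective becomes
$$n^2\big(1-(1-\gamma)a-\gamma a'\big)_+^2+n\big((1-\gamma)a^2+\gamma a'^2\big)+dNv,$$
and the constraint becomes
$$(1-\gamma)^2\big(e^{a^2/v}-1\big)+\frac{\gamma^2}{N-1}\big(e^{a'^2/v}-1\big)\le\epsilon^2.$$

Take $(a,a')=(0,0)$, $(\frac1{1-\gamma},0)$ or $(0,\frac1\gamma)$, each with the least feasible $v$. These choices give the three stated terms up to constants.

Conversely, one of $1-(1-\gamma)a-\gamma a'$, $(1-\gamma)a$ and $\gamma a'$ is at least $\frac13$. The objective and the constraint then give the corresponding term as a lower bound, up to a constant.

In the last range of the corollary, $N\epsilon^2/\gamma^2\le1$ and $1/(\gamma n)\le d/(n\epsilon)^2$. So the third term is of order $d/(n\epsilon)^2$, and the other two are at least this large. Finally, $\sum_iD_i^2=n^2/N$. ∎

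### Proof of Corollary 3

Let $(u,v)$ be feasible and put $U=\sum_{y,i}n_{yi}u_{yi}$. If $U<n/2$, then $\operatorname{bias}(u)\ge n-U>n/2$ and we are done. So assume $U\ge n/2$.

Put $\mu_{yi}^2=u_{yi}^2/v_i$ and $\epsilon_{yi}=p_{yi}(e^{\mu_{yi}^2}-1)^{1/2}$. By (1), $\sum_i\epsilon_{yi}\le\epsilon\sqrt s$. Jensen's inequality gives
$$\sum_ip_{yi}\mu_{yi}^2\le2\sum_ip_{yi}\ln(1+\epsilon_{yi}/p_{yi})\le2\ln(1+\epsilon\sqrt s).$$
By Cauchy–Schwarz,
$$\frac{n^2}4\le U^2\le\Big(\sum_{y,i}n_{yi}v_i\Big)\Big(\sum_{y,i}n_{yi}\mu_{yi}^2\Big)\le\frac{2n^2}N\ln(1+\epsilon\sqrt s)\sum_iv_i.$$
This bounds the noise term of (2) from below, as claimed. ∎
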